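# Optimal sparsity in attribute-efficient evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Valiant's model, a sparse linear function evolves attribute-efficiently if every intermediate hypothesis is sparse and the number of generations does not depend on the number of attributes. Suppose that the target has $k$ terms and that the least eigenvalue of the normalized second moment matrix is at least $\lambda$. For smooth distributions, the best known mechanism uses $O(k^4\lambda^{-2}(u/l)^2)$ terms, where $u/l$ is the dynamic range of the target's coefficients. In this paper, we determine the number of terms up to absolute constants. It is $\Theta(k/\lambda)$ in general, and $\Theta(k/\lambda^2)$ if the loss must never increase from any sparse starting point. The lower bounds are unconditional and allow unlimited memory and computation. The analysis also shows that orthogonal matching pursuit recovers a $k$-sparse function in $16k/\lambda$ steps, which removes a logarithmic factor from Zhang's bound.

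## 1. Introduction

Evolvability is a restricted form of learning introduced by L. Valiant [15]. In each generation, a mutator proposes polynomially many variants of the current hypothesis, and one of them survives according to its empirical loss. The mutator never sees an example. Nevertheless, Feldman [4, 5] showed that this process can simulate statistical query algorithms, and P. Valiant [16] showed that it can evolve linear functions under all convex losses.

These constructions pass through hypotheses that may depend on all $n$ attributes. Angelino and Kanade [1] argued that this is unrealistic for systems such as transcription networks, in which each gene has few regulators. They asked for *attribute-efficient* mechanisms, in which both the sparsity of the hypotheses and the number of generations are independent of $n$. They gave the first such mechanisms for sparse linear targets.

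### 1.1. Elements of attribute-efficient evolution

Four elements determine the strength of a result of this kind.

- **Width.** This is the largest number of nonzero coefficients in any hypothesis. To reach high accuracy on $k$-sparse targets, the width must be at least $k$.

- **Distribution.** The distributions in [1] are $\Delta$-smooth: every attribute has second moment at most one and contains independent uniform noise of variance $\Delta^2$. Hence the second moment matrix has least eigenvalue at least $\lambda=\Delta^2$.

- **Selection rule.** Under Valiant's rule, any beneficial variant may survive. For this rule, [1] obtains width $O(k^4\lambda^{-2}(u/l)^2)$ when the nonzero coefficients have magnitudes in $[l,u]$. A second result of [1] obtains width $k$ by imitating orthogonal matching pursuit (OMP). It requires pairwise correlations of order $1/k$ and a rule that selects a nearly best variant.

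- **Monotonicity.** Valiant's rule tolerates small increases of the loss, and the general simulations exploit this. Mechanisms that avoid such increases are studied in [6, 7, 9], without a constraint on the width.

### 1.2. Motivations of optimal width

For general smooth distributions, these results leave the width anywhere between $k$ and $k^4\lambda^{-2}(u/l)^2$. They do not show that any irrelevant attribute has to be carried at all.

Sparse optimization suggests two possible answers. Methods that exchange one coordinate at a time need a sparsity overhead quadratic in the condition number [11, 2]. Adaptive regularization makes the overhead linear [2], but it changes the objective, which a mutator cannot do. Lower bounds for particular algorithms, such as those for OMP in [12], do not decide the matter either. A mutator may keep arbitrary records and try many coordinates at once.

### 1.3. Our contributions

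We show that each of the two answers is the right one for one version of the problem.

| Requirement | Sufficient width | Insufficient width |
|---|---|---|
| Convergence | $\lceil 500k/\lambda\rceil$ | $K\le k/(20\lambda)$ |
| Monotone convergence from every $K$-sparse start | $k+\lceil 256k/\lambda^2\rceil$ | $K\le k/(64\lambda^2)$ |

- Both mechanisms use Valiant's rule with a fixed tolerance and start from any state. Neither needs incoherence or a lower bound on the nonzero coefficients.

- The lower bounds hold for $k\ge2$ and $\lambda\le1/20$. Below the stated widths, $\Omega_{k,\lambda}(n)$ generations are necessary, even with $n^{\lfloor k/2\rfloor}$ variants per generation.

- The bound $O(k/\lambda)$ rests on a counting lemma for orthogonal greedy selection. The lemma also improves the bound of Zhang [18] on the number of OMP steps.

### 1.4. Organization

Section 2 fixes the model. Section 3 presents the monotone mechanism, and Section 4 the mechanism of width $O(k/\lambda)$. Section 5 states the lower bounds. All proofs are in Section 6, and Section 7 concludes.

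## 2. Preliminaries

### 2.1. Evolvability

Let $\lambda,\varepsilon\in(0,1]$ be rational and let $G\ge3$. The class $\mathcal D_\lambda$ consists of the distributions of $x\in\mathbb R^n$ with
$$
\mathbb E x_i^2\le1,\qquad \mathbb E x_i^4\le G,\qquad \Sigma:=\mathbb E xx^\top\succeq\lambda I .
$$
It includes the bounded $\sqrt\lambda$-smooth distributions of [1], for a suitable $G$. The constant $G$ affects only the sample size. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of square integrable random variables.

The target is $f=w^*\cdot x$, where $w^*$ is $k$-sparse and $\|w^*\|_1\le1$. Any other bound on the coefficients reduces to this one by rescaling. The loss is
$$
L(w)=\|f-w\cdot x\|^2 .
$$

A *mechanism of width $K$* has a set of states, a randomized mutator, a tolerance $t$ and a sample size $s$. Every state computes a $K$-sparse linear function and may contain further information. In each generation, the mutator maps the current state to a list of at most $m$ candidate states. The current state and each candidate receive a *score*, which is the empirical loss on $s$ fresh examples.

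A candidate is *beneficial* if its score is lower than the current score by at least $t$. It is *neutral* if the two scores differ by less than $t$. The survivor is uniform among the beneficial candidates or, if there are none, among the neutral ones. If there are no neutral candidates either, the run fails.

Let $w^{(0)},w^{(1)},\dots$ be the successive coefficient vectors. The mechanism *succeeds in $g$ generations* if, for every distribution in $\mathcal D_\lambda$, every target and every initial state, $L(w^{(g)})\le\varepsilon$ with probability at least $1-\varepsilon$. It is *monotone* if, on the same event, the loss never exceeds $L(w^{(0)})$.

The mechanism is *attribute-efficient* if $K$ and $g$ do not depend on $n$, while $m$, $s$ and $1/t$ are polynomial in $n,k,1/\lambda,1/\varepsilon,G$, and the mutator runs in polynomial time.

### 2.2. Orthogonal greedy selection

Put $c_i(w)=\langle f-w\cdot x,x_i\rangle$. For every vector $v$,
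$$
L(w+v)=L(w)-2\sum_iv_ic_i(w)+\|v\cdot x\|^2,
\qquad
\lambda\|v\|_2^2\le\|v\cdot x\|^2\le\|v\|_1^2 . \tag{2.1}
$$
For $S\subseteq[n]$, let $w^S$ minimize $L$ among the vectors supported on $S$. Then $c_i(w^S)=0$ for $i\in S$, and therefore
$$
L(w^S)=\sum_{i\notin S}w_i^*\,c_i(w^S). \tag{2.2}
$$
Since $\|f\|\le1$, we also have $L(w^S)\le1$ and $\|w^S\|_2\le\lambda^{-1/2}$.

OMP enlarges $S$ by an index that maximizes $|c_i(w^S)|$. Its thresholded form, studied by Temlyakov [13] and by Xu, Lin, Zeng and Xu [17], accepts any index whose correlation passes a threshold. We use two facts from that analysis. Each accepted index lowers the loss by at least the square of the threshold. When no index passes, (2.2) bounds the loss.

## 3. Monotone evolution

Both of our mutators output some *trials* together with many copies of one *default* candidate. The default is neutral and is so frequent that it nearly always survives when no trial is beneficial. This device comes from [4].

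Given a width $K$ and a precision $\eta\in(0,1]$, we set
$$
B=2/\lambda,\qquad \beta=\eta\lambda/K,\qquad t=\beta^2/2 . \tag{3.1}
$$
Coefficients are rational numbers in $[-B,B]$. A trial that would leave this range is omitted.

For the monotone mechanism, take $K=k+\lceil256k/\lambda^2\rceil$ and $\eta=\lambda\varepsilon/(10k)$. A state is simply a $K$-sparse vector $w$, and we write $S$ for its support. If $|S|<K$, let $w^-=w$. Otherwise, obtain $w^-$ by deleting a nonzero coefficient of least magnitude. The candidates are as follows.

**(I) Refitting trials:** $w\pm\beta e_i$ for $i\in S$.

**(II) Exchange trials:** $w^-\pm\alpha e_i$, for $i\notin S$ and every power of two $\alpha\in[\eta,1]$.

**(III) Default:** $w$.

**Theorem 3.1.** *This mechanism has width $k+\lceil256k/\lambda^2\rceil$, is attribute-efficient and monotone, and succeeds in $\mathrm{poly}(k,1/\lambda,1/\varepsilon)$ generations.*

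Compared with [1], the width is linear in $k$ and does not depend on $u/l$. The proof adapts the exchange argument of sparse optimization [11, 8, 2]. Section 5 shows that the factor $\lambda^{-2}$ cannot be lowered under monotonicity. The next section lowers it by allowing neutral steps that increase the loss.

## 4. Evolution with decreasing thresholds

Selection returns an arbitrary beneficial variant, so the mutator cannot ask for the best new attribute. It can, however, decide how good an attribute must be to count as beneficial. By (2.1), a small step $\alpha$ along $e_i$ gains about $2\alpha|c_i(w)|$. A step of order $t/\delta$ therefore tests whether $|c_i(w)|$ is at least of order $\delta$, as in [4].

We halve $\delta$ whenever no attribute passes. After the last threshold, all but $k$ coefficients drift to zero, and the cycle starts again.

Take $K=\lceil500k/\lambda\rceil$ and $\delta_j=2^{-j}$. Let $J$ be the least integer with $\delta_J\le\varepsilon\lambda/(8K)$. Use (3.1) with $\eta=\delta_J/32$, and put
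$$
\alpha_j=2t/\delta_j,\qquad \omega=t/(12KB).
$$

**Algorithm 1.** A state consists of a set $S$ with $|S|\le K$, a vector $w$ supported on $S$, a level $j\ge0$, and one of three modes. A level above $J$ is read as $J$. Components that are not mentioned stay unchanged.

> **Mode FIT.** The trials are $w\pm\beta e_i$ for $i\in S$. The default changes the mode to ADD.
>
> **Mode ADD.** If $|S|<K$, the trials are $w\pm\alpha_je_i$ for $i\notin S$, each with set $S\cup\{i\}$ and mode FIT. If $|S|=K$, there are no trials. The default increases $j$ by one if $j<J$, and changes the mode to PRUNE if $j=J$.
>
> **Mode PRUNE.** There are no trials. If $|S|\le k$, the default sets $j=0$ and changes the mode to FIT. Otherwise it takes $i\in S$ with least $|w_i|$, moves $w_i$ toward zero by $\min\{|w_i|,\omega\}$, and removes $i$ from $S$ if the result is zero.

**Theorem 4.1.** *Algorithm 1 has width $\lceil500k/\lambda\rceil$, is attribute-efficient, and succeeds in $\mathrm{poly}(k,1/\lambda,1/\varepsilon)$ generations.*

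A direct estimate allows $O(k/\lambda)$ additions at each of the $J+1$ levels, which gives a width that grows as $\varepsilon\to0$. The main point of the proof is that all levels together make only $O(k/\lambda)$ additions. The same estimate applies to OMP.

**Theorem 4.2.** *Let $x_1,\dots,x_n$ have norm at most one in a real Hilbert space. Let $y=w^*\cdot x+z$, where $w^*$ is $k$-sparse and $z$ is arbitrary. Put $N=\lfloor144k/\lambda\rfloor$, and suppose that $\|v\cdot x\|^2\ge\lambda\|v\|_2^2$ for all $(N+k)$-sparse $v$. Then, within $N$ steps, OMP applied to $y$ reaches a residual of norm at most $2\|z\|$. If $z=0$, the same holds with $N=\lfloor16k/\lambda\rfloor$.*

Zhang [18] requires $O\big((k/\lambda)\log(2\Lambda/\lambda)\big)$ steps. Here $\Lambda$ is the largest $k$-sparse eigenvalue, which can be as large as $k$. Logarithmic factors also occur in [12, 14]. As in Zhang's proof, we charge steps to newly found coordinates of $w^*$. Summing over all thresholds at once avoids the logarithm.

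## 5. Limitations of narrow mechanisms

In this section, states may carry unlimited information and the mutator may use unlimited time. The sample size and the tolerance are arbitrary. We assume
$$
k\ge2,\quad \lambda\le\tfrac1{20},\quad \varepsilon<\lambda/k,\quad n\ge2(K+k),\quad m\le n^{\lfloor k/2\rfloor},\quad g\ge1. \tag{5.1}
$$
The letter $C$ denotes a constant depending only on $k$ and $\lambda$.

**Theorem 5.1.** *Assume (5.1), and fix a mechanism of width $K\le k/(20\lambda)$ and an initial state. There are a Gaussian distribution in $\mathcal D_\lambda$ and a target for which the probability of reaching loss at most $\varepsilon$ within $g$ generations is at most $Cg/n$.*

**Theorem 5.2.** *Assume (5.1), and fix a mechanism of width $K\le k/(64\lambda^2)$. Start it in a state that computes*
$$
w^\circ=(2kK)^{-1/2}(e_1+\dots+e_K).
$$
*There are a Gaussian distribution in $\mathcal D_\lambda$ and a target for which the probability of reaching loss at most $\varepsilon$ within $g$ generations, without exceeding the initial loss, is at most $Cg/n$.*

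For an attribute-efficient mechanism, $m$ is bounded by a polynomial of fixed degree. Hence (5.1) holds for large $n$ as soon as $\lfloor k/2\rfloor$ exceeds that degree. Letting $n\to\infty$ shows that Theorems 3.1 and 4.1 are optimal up to absolute constants. Some restriction on $m$ is natural, since $n^k$ candidates can cover all supports.

The hard targets have equal nonzero coefficients, so $u/l=1$. The proofs also apply when the scores are exact losses. In that case only $\Sigma$ matters, and the bounds hold for the bounded smooth distributions of [1] as well. Indeed, one may apply $(\Sigma-\lambda I)^{1/2}$ to independent random signs and add uniform noise of variance $\lambda$.

## 6. Proofs

We begin with the counting lemma. In the Hilbert space setting of Theorem 4.2, let $r_S$ be the residual of $y=w^*\cdot x+z$ after projection onto the span of $\{x_i:i\in S\}$.

**Lemma 6.1.** *Let $\delta_j=2^{-j}\delta_0>0$, $\theta>0$ and $0\le\nu<1$. Let $S_0\subseteq\dots\subseteq S_{J+1}$ satisfy the following for every $j\le J$.*

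1. *$|\langle r_{S_j},x_i\rangle|\le\delta_j$ for all $i$.*
2. *$S_{j+1}$ is obtained from $S_j$ by adding indices one at a time. When $i$ is added to the current set $S$, we have $|\langle r_S,x_i\rangle|\ge\theta\delta_j$.*
3. *$\|z\|\le\nu\|r_{S_j}\|$.*
4. *$\|v\cdot x\|^2\ge\lambda\|v\|_2^2$ for every $v$ supported on $S_j\cup\operatorname{supp}w^*$.*

*Then, with $\rho=(1+\nu)/(1-\nu)$,*
$$
|S_{J+1}\setminus S_0|\le\frac{4\rho^2k}{\theta^2\lambda}.
$$

**Proof.** Put $q_j=\|r_{S_j}\|^2/\delta_j^2$ and $Q=\sum_{j\le J}q_j$. Since $\|x_i\|\le1$, each addition at level $j$ lowers the squared residual by at least $\theta^2\delta_j^2$. Hence $|S_{j+1}\setminus S_j|\le q_j/\theta^2$, and it suffices to prove $Q\le4\rho^2k/\lambda$.

Define
$$
F_j=\operatorname{supp}w^*\cap(S_{j+1}\setminus S_j)\quad(j<J),\qquad F_J=\operatorname{supp}w^*\setminus S_J ,
$$
and let $k_j=|F_j|$. These sets are disjoint, so $\sum_jk_j\le k$. Moreover, $\operatorname{supp}w^*\setminus S_j=\bigcup_{p\ge j}F_p$.

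We can write $r_{S_p}-z=v\cdot x$, where $v$ agrees with $w^*$ outside $S_p$, and in particular on $F_p$. Conditions 3 and 4 give
$$
\|w^*_{F_p}\|_1\le\sqrt{k_p/\lambda}\;\|r_{S_p}-z\|\le(1+\nu)\,\delta_p\sqrt{k_pq_p/\lambda}.
$$
Orthogonality and conditions 1 and 3 give
$$
\|r_{S_j}\|^2=\langle r_{S_j},y\rangle\le\delta_j\sum_{p=j}^J\|w^*_{F_p}\|_1+\nu\|r_{S_j}\|^2 .
$$
Combining the two inequalities yields
$$
q_j\le\rho\sum_{p=j}^J2^{\,j-p}\sqrt{k_pq_p/\lambda}.
$$
We sum over $j$ and apply the Cauchy–Schwarz inequality:
$$
Q\le2\rho\sum_{p=0}^J\sqrt{k_pq_p/\lambda}\le2\rho\sqrt{kQ/\lambda}.
$$
This is the required bound. ∎

**Proof of Theorem 4.2.** Suppose that the residual after $N$ steps has norm greater than $2\|z\|$. Then so do all earlier residuals. For $1\le p\le N+1$, let $b_p$ be the largest absolute correlation before step $p$. It is positive, since otherwise $\|r\|^2=\langle r,z\rangle$ and so $\|r\|\le\|z\|$.

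Take $\delta_0=b_1$, and let $J$ be the largest $j$ with $\min_pb_p\le\delta_j$. For $j\le J$, let $S_j$ be the selected set just before the first step with $b_p\le\delta_j$. Let $S_{J+1}$ be the set after step $N+1$. Every step between $S_j$ and $S_{j+1}$ has $b_p>\delta_j/2$.

Lemma 6.1 with $\theta=\nu=1/2$ gives $N+1\le144k/\lambda$, a contradiction. If $z=0$, we use $\nu=0$ instead. ∎

The next two lemmas serve both mechanisms. Every state satisfies $\|w-w^*\|_1\le KB+1$, so
$$
L(w)\le(KB+1)^2,\qquad |c_i(w)|\le KB+1. \tag{6.1}
$$
Call a generation *regular* if it has the following two properties.

- The survivor is either the default or a trial that lowers the loss by at least $t/2$.
- If some trial lowers the loss by at least $3t/2$, then the survivor is such a trial with gain at least $t/2$, and not the default.

**Lemma 6.2.** *Suppose that there are at most $a\ge1$ trials per generation, and that the default changes the loss by less than $t/2$. With $\lceil2ag/\varepsilon\rceil$ copies of the default and $s=\mathrm{poly}(a,g,K,B,G,1/t,1/\varepsilon)$, the first $g$ generations are regular with probability at least $1-\varepsilon$.*

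**Proof.** Minkowski's inequality gives $\mathbb E(f-w\cdot x)^4\le G(KB+1)^4$. By Chebyshev's inequality, a score differs from the loss by more than $t/4$ with probability at most $16G(KB+1)^4/(st^2)$. For a polynomial $s$, all scores are therefore accurate to $t/4$, except with probability $\varepsilon/2$.

With accurate scores, every copy of the default is neutral. A trial that gains at least $3t/2$ is beneficial, and every beneficial trial gains at least $t/2$. Regularity can then fail only if no candidate is beneficial and a neutral trial survives. This has probability at most $\varepsilon/(2g)$ in each generation. ∎

For $w$ supported on $S$, say that $(w,S)$ is *fitted* if $\|(w-w^S)\cdot x\|\le\eta$. In that case, the Cauchy–Schwarz inequality and orthogonality give
$$
|c_i(w)-c_i(w^S)|\le\eta\ \text{ for all } i,\qquad 0\le L(w)-L(w^S)\le\eta^2. \tag{6.2}
$$

**Lemma 6.3.** *Let $|S|\le K$ and $\|w\|_\infty\le B$. If $(w,S)$ is not fitted, then some $w\pm\beta e_i$ with $i\in S$ lies in $[-B,B]^n$ and lowers the loss by at least $2t$.*

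**Proof.** Put $v=w^S-w$ and $d=\|v\cdot x\|>\eta$. Then $d^2=\sum_{i\in S}v_ic_i(w)$ and $\|v\|_1\le d\sqrt{K/\lambda}$. Hence some $i$ with $v_i\ne0$ satisfies
$$
\operatorname{sign}(v_i)\,c_i(w)\ge d\sqrt{\lambda/K}\ge\beta .
$$
By (2.1), the step $\beta\operatorname{sign}(v_i)e_i$ gains at least $\beta^2=2t$. It moves $w_i$ toward $w_i^S$ and overshoots by at most $\beta\le1$. Since $|w_i^S|+1\le B$, the result is in range. ∎

**Proof of Theorem 3.1.** We show that some trial gains at least $2t$ whenever $L:=L(w)>\varepsilon$. By Lemma 6.3, we may assume that $(w,S)$ is fitted. Then (6.2) gives $L\le2$ and $L(w^S)\ge L/2$. Put
$$
\gamma=\tfrac12\sqrt{\lambda L/k},
$$
so that $5\eta\le\gamma\le1$.

By (2.1), the coefficients of $w^*$ outside $S$ have $\ell_1$ norm at most $\sqrt{kL(w^S)/\lambda}$. Thus (2.2) provides an index $i\notin S$ with
$$
|c_i(w^S)|\ge\sqrt{\lambda L(w^S)/k}\ge\sqrt2\,\gamma .
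$$
By (6.2), $|c_i(w)|\ge\gamma$, while $|c_p(w)|\le\gamma/5$ for every $p\in S$.

If $|S|=K$, at least $K-k$ indices of $S$ lie outside the support of $w^*$. The square of the deleted coefficient is then at most
$$
\frac{\|w-w^*\|_2^2}{K-k}\le\frac{L}{\lambda(K-k)}\le\frac{\gamma^2}{64}.
$$
If $|S|<K$, nothing is deleted.

Choose a power of two $\alpha\in[\gamma/2,\gamma]$. By (2.1), the trial $w^-+\alpha\operatorname{sign}(c_i(w))e_i$ changes the loss by at most
$$
-2\alpha\gamma+\frac{\gamma^2}{20}+\Big(\alpha+\frac\gamma8\Big)^2\le-\frac{\gamma^2}{2}\le-2t .
$$
The first inequality follows from convexity in $\alpha$, by checking the two endpoints.

In a regular run, the loss therefore never increases, and it falls by at least $t/2$ per generation while it exceeds $\varepsilon$. By (6.1), $g=\lceil2(KB+1)^2/t\rceil$ generations suffice. Lemma 6.2 completes the proof. ∎

**Proof of Theorem 4.1.** The default changes $w$ only in mode PRUNE. By (2.1) and (6.1), it then changes the loss by at most $\omega(2KB+3)<t/2$. So Lemma 6.2 applies, and we consider a regular run.

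*Step 1: the length of the phases.* A *growth phase* is a maximal stretch of generations in the modes FIT and ADD. The loss does not increase during such a phase. It contains at most $2(KB+1)^2/t$ surviving trials and at most $K+J+2$ defaults. A pruning phase lasts at most $K(B/\omega+1)+1$ generations.

Call a growth phase *proper* if it follows a pruning phase. It then starts in mode FIT, with $j=0$ and $|S|\le k$. From any initial state, a proper growth phase is completed within $\mathrm{poly}(k,1/\lambda,1/\varepsilon)$ generations. Let $g$ be this bound.

*Step 2: the threshold test.* In a proper growth phase, $(w,S)$ is fitted whenever the mode is ADD. This follows from Lemma 6.3, because FIT is left only through its default. Also,
$$
\eta\le\delta_j/32,\qquad \alpha_j=\beta^2/\delta_j\le\delta_j/1024 .
$$

Suppose that a trial adding $i$ survives. Then $t/2\le2\alpha_j|c_i(w)|$, so $|c_i(w)|\ge\delta_j/8$. By (6.2),
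$$
|c_i(w^S)|\ge3\delta_j/32\ge\delta_j/11. \tag{6.3}
$$

Conversely, suppose that $|S|<K$ and $|c_i(w^S)|>\delta_j/2$ for some $i$. Then $i\notin S$, and one of its two trials gains at least
$$
\alpha_j\big(\tfrac{15}{16}\delta_j-\alpha_j\big)\ge\tfrac34\alpha_j\delta_j=\tfrac32t .
$$
Consequently, if level $j$ ends with $|S|<K$, then
$$
\max_i|c_i(w^S)|\le\delta_{j+1}. \tag{6.4}
$$

*Step 3: the set never fills.* Let $S_0$ be the set at the start of the phase, and $S_{j+1}$ the set at the end of level $j$. We have $|c_i(w^{S_0})|\le1=\delta_0$ for all $i$.

Suppose that $|S_1|,\dots,|S_j|<K$. By (6.3) and (6.4), Lemma 6.1 applies to the levels $0,\dots,j$ with $\theta=1/11$ and $\nu=0$. Hence
$$
|S_{j+1}|\le k+484k/\lambda<K .
$$
By induction, (6.4) holds at the end of level $J$. By (2.2) and (6.2), the phase ends with
$$
L(w)\le\delta_{J+1}+\eta^2\le\delta_J .
$$

*Step 4: pruning keeps the loss small.* Let $w'$ be any vector in the pruning phase that follows. Pruning leaves $k$ largest coefficients of $w$ unchanged and moves the others toward zero. Keeping $k$ largest coefficients gives a best $k$-sparse approximation in $\ell_2$. Therefore
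$$
\|w'-w\|_2\le\|w-w^*\|_2\le\sqrt{\delta_J/\lambda}.
$$
The vector $w'-w^*$ has at most $2K$ nonzero entries, so
$$
L(w')\le2K\|w'-w^*\|_2^2\le8K\delta_J/\lambda\le\varepsilon .
$$
The next growth phase is proper and does not increase the loss. Thus the loss stays at most $\varepsilon$ from the end of the first proper growth phase onward. ∎

We now turn to the lower bounds. Put $h=\lfloor k/2\rfloor$. For a set $P$ of $k$ indices, let $(z_i)_{i\in P}$ be centered Gaussian variables with variance one and pairwise covariance $-1/(k-1)$. They sum to zero. For any coefficients $a_i$ with sum $A$,
$$
\Big\|\sum_{i\in P}a_iz_i\Big\|^2=\frac{k}{k-1}\Big(\|a\|_2^2-\frac{A^2}k\Big)\ge\|a\|_2^2-\frac{A^2}k . \tag{6.5}
$$
Negative correlations on a hidden support also underlie the conditional hardness results for sparse regression in [3, 10]. In both of our constructions, $w^*$ equals $1/k$ on $P$ and vanishes elsewhere.

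We couple runs under different distributions as follows. For a centered Gaussian residual, the score is the loss multiplied by an independent $\chi_s^2/s$ variable. For every generation, fix in advance the mutator's coins, these multipliers, and an independent uniform rank for each position in the list. Let the survivor be the highest-ranked beneficial candidate, or else the highest-ranked neutral one. The run is then a deterministic function of the loss function.

**Proof of Theorem 5.1.** We build decoy attributes that reproduce the loss of any narrow hypothesis using at most $h$ true attributes.

*Step 1: the distributions.* Let $M=\lfloor k/(10\lambda)\rfloor$, so that $K+h\le M$. A *type* is a pair $(H,j)$, where $H\subseteq[M]$, $|H|=h$ and $j\in H$. Let $\mathcal T$ be the set of types. Its size depends only on $k$ and $\lambda$.

Take standard Gaussians $\phi$, $\psi_1,\dots,\psi_M$ and $\xi_1,\dots,\xi_n$. For each $H$, take a centered Gaussian vector $(\zeta_{H,j})_{j\in H}$ with variances $1/2$ and pairwise covariances $-1/(k-1)$. It exists because $(h-1)/(k-1)\le1/2$. All these variables and vectors, together with $(z_i)$, are mutually independent.

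Let $\sigma\in\mathcal T^n$. The *null model* $\sigma$ has $f=\phi/\sqrt2$ and
$$
x_i=\frac1{\sqrt2}\Big(\phi+\tfrac12\psi_j+\zeta_{H,j}+\tfrac12\xi_i\Big),\qquad\text{where }\sigma_i=(H,j).
$$
It serves only to define the loss function $\|f-w\cdot x\|^2$. The *planted model* $(\sigma,P)$ is the same, except that
$$
x_i=(\phi+z_i)/\sqrt2\qquad\text{for } i\in P .
$$
In the planted model, $f=w^*\cdot x$. In both models, every attribute has variance one.

*Step 2: the planted model is in $\mathcal D_\lambda$.* Split a vector $v$ into its part $a$ on $P$ and its part $b$ outside $P$. Let their coordinate sums be $A$ and $A'$. The coefficients of $\psi_1,\dots,\psi_M$ in $\sqrt2\,v\cdot x$ sum to $A'/2$, so their squares sum to at least $A'^2/(4M)$. By independence and (6.5),
$$
2\|v\cdot x\|^2\ge(A+A')^2+\frac{A'^2}{4M}+\Big(\|a\|_2^2-\frac{A^2}k\Big)+\frac{\|b\|_2^2}4 .
$$
Minimizing over $A'$ shows that the first two terms sum to at least $A^2/(4M+1)\ge2\lambda A^2/k$. Since $2\lambda\le1/4$, the right side is at least $2\lambda\|v\|_2^2$.

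Say that a vector *meets* $P$ if its support does. A vector that does not meet $P$ has loss at least $\lambda\|w^*\|_2^2=\lambda/k>\varepsilon$. So a successful run must pass through a state that meets $P$.

*Step 3: imitation by decoys.* Write $\sigma'\sim\sigma$ if the two assignments agree outside $P$. A vector that does not meet $P$ has the same loss in the planted model and in every null model $\sigma'\sim\sigma$.

We claim that a $K$-sparse vector $w$ with at most $h$ indices in $P$ has the same loss in the planted model and in *some* null model $\sigma'\sim\sigma$.

The indices of $w$ outside $P$ use at most $K$ values of $j$. Since $K+h\le M$, there is a set $H$ of $h$ unused values. Give the indices of $w$ in $P$ distinct types $(H,j)$ with $j\in H$, and fill in the rest of $P$ arbitrarily. Every index of $w$ outside $P$ has a type $(H',j')$ with $j'\notin H$, and hence $H'\ne H$.

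For distinct $i,i'\in\operatorname{supp}w\cap P$ and $p\in\operatorname{supp}w\setminus P$, both models now give
$$
\|x_i\|^2=1,\qquad \langle x_i,x_{i'}\rangle=\frac12\Big(1-\frac1{k-1}\Big),\qquad \langle x_i,x_p\rangle=\langle x_i,f\rangle=\frac12 .
$$
All other inner products that enter the loss of $w$ are unchanged. This proves the claim.

*Step 4: comparison of runs.* Consider two events concerning the first $g$ generations in the null model $\sigma$.

- $E(\sigma,P)$: the initial state or some survivor meets $P$.
- $E'(\sigma,P)$: some candidate has more than $h$ indices in $P$.

We show that if the planted run meets $P$, then either $E'(\sigma,P)$ holds or $E(\sigma',P)$ holds for some $\sigma'\sim\sigma$.

Suppose that $E(\sigma',P)$ fails for all $\sigma'\sim\sigma$. In particular, the initial state avoids $P$. Let $w$ be the first survivor of the planted run that meets $P$.

Before that generation, all these null runs agree with the planted run. To see this, assume that two runs have the same current state. They have the same list, and candidates avoiding $P$ receive the same scores and ranks. The planted survivor is the preferred one among those candidates. It is also beneficial or neutral in the null run, whose survivor avoids $P$ and is therefore the same.

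Thus $w$ appears as a candidate in every one of these null runs. If it has more than $h$ indices in $P$, then $E'(\sigma,P)$ holds. Otherwise, choose $\sigma'$ by Step 3. In that model, $w$ has the same score as in the planted model, so it is preferred to every candidate avoiding $P$. The survivor then meets $P$, a contradiction.

*Step 5: probabilities.* Choose $\sigma$ and $P$ uniformly and independently. The null run is independent of $P$, so
$$
\Pr[E(\sigma,P)]\le\frac{(g+1)Kk}{n},\qquad
\Pr[E'(\sigma,P)]\le gm\Big(\frac{Kk}n\Big)^{h+1}\le\frac{g(Kk)^{h+1}}n .
$$
Given $P$ and the types outside $P$, the assignment $\sigma$ is uniform over $|\mathcal T|^k$ possibilities. Hence
$$
\Pr\big[E(\sigma',P)\text{ for some }\sigma'\sim\sigma\big]\le|\mathcal T|^k\,\Pr[E(\sigma,P)] .
$$
The average success probability is therefore at most $Cg/n$. Some fixed pair $(\sigma,P)$ satisfies the same bound. ∎

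**Proof of Theorem 5.2.** We make $w^\circ$ the unique best $K$-sparse vector among those with at most $h$ true attributes.

*Step 1: the distribution.* Let $P$ be a set of $k$ indices outside $[K]$. Let $\xi$ and the attributes $x_i$, $i\notin P$, be independent standard Gaussians, independent of $(z_i)$. Put $\mu=4\lambda$ and $v^\circ=\sqrt{2k}\,w^\circ$, which is a unit vector. Define
$$
y=v^\circ\cdot x+\sqrt\mu\,\xi,\qquad x_i=\frac1{\sqrt2}\Big(\frac y{\sqrt k}+z_i\Big)\quad(i\in P).
$$
Then $\mathbb Ex_i^2\le1$ and $f=y/\sqrt{2k}$. The initial loss is $\mu/(2k)>\varepsilon$.

Split $v$ into its part $a$ on $P$ and its part $b$ outside $P$. Let $A$ be the sum of the entries of $a$, and put $\tau=A/\sqrt{2k}$. By (6.5),
$$
\|v\cdot x\|^2\ge\|\tau v^\circ+b\|_2^2+\mu\tau^2+\tfrac12\big(\|a\|_2^2-A^2/k\big).
$$
On the other hand,
$$
\|v\|_2^2\le2\|\tau v^\circ+b\|_2^2+4\tau^2+\big(\|a\|_2^2-A^2/k\big).
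$$
A termwise comparison gives $\Sigma\succeq\lambda I$.

*Step 2: nearby vectors are worse.* Let $w\neq w^\circ$ be $K$-sparse, with $p\le h$ indices in $P$. Put $v=\sqrt{2k}\,w$. Then
$$
2kL(w)=\|y-v\cdot x\|^2\ge\|(1-\tau)v^\circ-b\|_2^2+\mu(1-\tau)^2+\tfrac12\big(\|a\|_2^2-A^2/k\big).
$$
If $p=0$, the right side equals $\mu+\|v^\circ-v\|_2^2>\mu$.

If $p\ge1$, then $b$ vanishes on at least $p$ indices of $[K]$. Also,
$$
\|a\|_2^2-A^2/k\ge A^2(1/p-1/k)\ge A^2/(2p).
$$
Minimizing over $\tau$ gives
$$
2kL(w)\ge(1-\tau)^2\Big(\mu+\frac pK\Big)+\frac{k\tau^2}{2p}\ge\Big(\frac1{\mu+p/K}+\frac{2p}k\Big)^{-1}.
$$
The last expression exceeds $\mu$ exactly when $2\mu(K\mu+p)<k$. This holds because $2K\mu^2\le k/2$ and $2\mu p\le k/5$. So $L(w)>L(w^\circ)$ in both cases.

*Step 3: probabilities.* Choose $P$ uniformly. Define a reference run that generates candidates as usual, but discards those not computing $w^\circ$ before selection. Since $L(w^\circ)$ does not depend on $P$, this run is independent of $P$. The actual run agrees with it for as long as the actual survivors compute $w^\circ$.

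A successful run must leave $w^\circ$. If it does so without exceeding the initial loss, then by Step 2 its first new vector has more than $h$ indices in $P$. That vector was generated by the reference run. The probability of this event is at most
$$
gm\Big(\frac{Kk}{n-K}\Big)^{h+1}\le\frac{g(2Kk)^{h+1}}n .
$$
Some fixed $P$ satisfies the same bound. ∎

## 7. Concluding remarks

We have obtained three conclusions. First, attribute-efficient evolution of $k$-sparse linear functions has optimal width $\Theta(k/\lambda)$, so under poor conditioning a mechanism must be able to carry many irrelevant attributes. Second, monotonicity from every sparse start raises the optimal width to $\Theta(k/\lambda^2)$. Third, the bound on the number of OMP steps needs neither a logarithmic factor nor an upper eigenvalue condition. We end with two remarks on scope.

**Remark 7.1.** The upper bounds use the eigenvalue condition only on $(K+k)$-sparse vectors. The lower bound proofs use only that the eligibility and priority of a candidate depend on its own score, its own random rank and the current score. They therefore also apply when the best-scoring candidate survives, as in stepwise feature selection. They are not computational lower bounds for unrestricted algorithms, since least squares solves the hard instances.

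**Remark 7.2.** Algorithm 1 stores a level, a mode and an index set in addition to its coefficients, whereas the mechanism of Section 3 stores only the coefficients. Theorem 5.2 assumes that $w^\circ$ is an admissible start, as it is when all bounded $K$-sparse functions are admissible, which is the setting of [1]. We have not determined the monotone width for specially restricted state sets. Our lower bounds cover independent samples and exact scores, but not one sample shared by all candidates.

## References

[1] E. Angelino, V. Kanade, Attribute-efficient evolvability of linear functions, ITCS, 2014. arXiv:1309.4132.

[2] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).

[3] R.-D. Buhai, J. Ding, S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, COLT, 2024.

[4] V. Feldman, Evolvability from learning algorithms, STOC, 2008.

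[5] V. Feldman, Robustness of evolvability, COLT, 2009.

[6] V. Feldman, A complete characterization of statistical query learning with applications to evolvability, FOCS, 2009. arXiv:1002.3183.

[7] V. Feldman, Distribution-independent evolvability of linear threshold functions, COLT, 2011. arXiv:1103.4904.

[8] P. Jain, A. Tewari, I. Dhillon, Orthogonal matching pursuit with replacement, NIPS, 2011.

[9] V. Kanade, L. Valiant, J. Wortman Vaughan, Evolution with drifting targets, COLT, 2010. arXiv:1005.3566.

[10] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, COLT, 2024.

[11] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010).

[12] R. Somani, C. Gupta, P. Jain, P. Netrapalli, Support recovery for orthogonal matching pursuit: upper and lower bounds, NeurIPS, 2018.

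[13] V. Temlyakov, Greedy approximation, Acta Numerica 17 (2008).

[14] V. Temlyakov, Sparse approximation and recovery by greedy algorithms in Banach spaces, Forum Math. Sigma 2 (2014).

[15] L. Valiant, Evolvability, J. ACM 56 (2009).

[16] P. Valiant, Distribution free evolvability of polynomial functions over all convex loss functions, ITCS, 2012.

[17] L. Xu, S. Lin, J. Zeng, Z. Xu, Greedy metrics in orthogonal greedy learning, 2014. arXiv:1411.3553.

[18] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011).
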